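# A Short Analysis of Stochastic Gradient Descent under Markov-Chain Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem for Markov chain SGD (MC-SGD) of Even (2023, Theorem 2), which covers smooth non-convex and Polyak–Łojasiewicz (PL) objectives. A window of consecutive iterations is treated as one inexact gradient step, whose error is bounded by an elementary second-moment estimate. Both rates follow from the resulting descent inequality, with no delayed iterates, burn-in phase or Poisson equation. The bounds have explicit constants and fewer logarithmic factors, and they hold for every horizon, initial law and state space. Our PL noise term contains a condition number that is present in the original proof but missing from the original statement. A three-state example shows that it cannot be omitted.

## 1. Introduction

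Let $\pi$ be a probability distribution on a set $\mathcal V$, and let $(f_v)_{v\in\mathcal V}$ be smooth functions. The objective is

$$f(x)=\mathbb E_{v\sim\pi}[f_v(x)],\qquad x\in\mathbb R^d. \tag{1}$$

The indices available to the optimizer form a Markov chain $(v_t)_{t\ge0}$ with invariant law $\pi$, as happens when a model travels through a network along a random walk. From a fixed $x_0$, MC-SGD computes

$$x_{t+1}=x_t-\gamma\nabla f_{v_t}(x_t). \tag{2}$$

Because $x_t$ and $v_t$ are correlated, each step is biased. Much of the existing analysis is spent on estimating this bias. We bound only the mean square of the error accumulated over about $1/(\gamma L)$ steps, where $L$ is the smoothness constant. On that scale, it no longer matters whether the error is centered.

### 1.1. Delays and the Poisson equation

A first family of proofs replaces $x_t$ by an older iterate, which the chain has had time to forget (Duchi et al., 2012; Sun et al., 2018). Even (2023) carries this out without bounded gradients and obtains the theorem studied here. Sarkar et al. (2026) use delays to obtain high-probability PL bounds.

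A second family solves the Poisson equation of the chain and splits the noise into a martingale and remainder terms (Benveniste et al., 1990). Karimi et al. (2019) apply this method to non-convex objectives, and Kar et al. (2026) to PL objectives.

### 1.2. Windows and minibatches

Grouping iterations is an old idea, which underlies the ODE method of stochastic approximation (Kushner and Yin, 2003). Finite-time versions include the multistep Lyapunov functions of Wang et al. (2019) and the example-selection framework of Lu et al. (2022), which covers Markov sampling.

The work closest to ours is that of Koloskova et al. (2024), **from whom we take the window length $\Theta(1/(\gamma L))$**. Their Theorem 5.1 treats non-convex finite sums under arbitrary orderings, given a worst-case conditional second moment of the noise in a window.

Second-moment bounds for dependent minibatches appear in Dorfman and Levy (2022), Beznosikov et al. (2023) and An et al. (2026), for algorithms that hold the iterate fixed during a batch. Our version adapts the classical covariance inequality of Ibragimov (1962).

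## 2. Markov chains preliminaries

The state space $\mathcal V$ is any measurable space, and all functions on it are assumed measurable. The chain has kernel $P$ and invariant law $\pi$. The law of $v_0$ is arbitrary.

**Definition 1 (Mixing time).** Let $D(t)=\sup_v d_{\rm TV}(P^t(v,\cdot),\pi)$ and $\tau_{\rm mix}(\varepsilon)=\inf\{t\ge1: D(t)\le\varepsilon\}$. We write $\tau=\tau_{\rm mix}(1/4)$ and assume that it is finite.

Even (2023) works with $\tau_{\rm mix}=\tau_{\rm mix}(\min_v\pi_v/2)$, which is at least $\tau$.

We use one standard fact: $D$ is non-increasing and $2D$ is submultiplicative (Roberts and Rosenthal, 2004, Proposition 3). Consequently,

$$D(t)\le\delta_t:=2^{-\lfloor t/\tau\rfloor},\qquad\text{where}\quad \sum_{t\ge0}\delta_t=2\tau,\quad \sum_{t\ge0}\sqrt{\delta_t}=(2+\sqrt2)\tau\le\tfrac72\tau. \tag{3}$$

## 3. Contributions

We prove the non-convex and PL rates of MC-SGD (Theorem 1) from two short lemmas. The proof is self-contained apart from (3). As in the original theorem, the leading terms involve the *average* gradient dissimilarity, and the worst-case dissimilarity enters only through the initial gap.

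We also correct the original PL statement. Read as a bound that is uniform over problems, it lacks a factor $\kappa=L/\mu$. Proposition 1 shows that no smaller power of $\kappa$ is possible, whatever the constant stepsize.

The other results of Even (2023), on oracle lower bounds, interpolation, local noise and variance reduction, are not treated here.

## 4. Analysis of Markov-Chain SGD

### 4.1. Rates under bounded gradient dissimilarities

The assumptions are those of the original theorem.

**Assumption 1.** For all $v$ and $x$, $\|\nabla f_v(x)-\nabla f(x)\|\le\sigma_v$. We set $\bar\sigma^2=\mathbb E_{v\sim\pi}[\sigma_v^2]$ and $\sigma_{\max}=\sup_v\sigma_v<\infty$.

**Assumption 2.** Every $\nabla f_v$ is $L$-Lipschitz, and $f$ has a minimizer $x^\star$.

In particular, $\nabla f=\mathbb E_{v\sim\pi}[\nabla f_v]$ is $L$-Lipschitz. We write

$$F_t=\mathbb E[f(x_t)-f(x^\star)],\qquad G_t=\mathbb E\|\nabla f(x_t)\|^2 .$$

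**Theorem 1 (MC-SGD).** *Suppose that Assumptions 1 and 2 hold. Let $T\ge1$, and let $\Delta>0$ satisfy $\Delta\ge F_0+\sigma_{\max}^2/L$.*

1. *For an explicit constant stepsize depending on $T$, and for $\hat x_T$ uniform among $x_0,\dots,x_{T-1}$,*

$$\mathbb E\|\nabla f(\hat x_T)\|^2\le 896\,\frac{L\Delta\tau}{T}+85\sqrt{\frac{L\Delta\tau\bar\sigma^2}{T}} .$$

2. *Suppose also that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f(x^\star))$ for all $x$, where $\mu>0$, and let $\kappa=L/\mu$. For an explicit constant stepsize depending on $T$,*

$$F_T\le e^{-\frac{T}{448\kappa\tau}}\Delta+1121\,\eta\ln\Big(e+\frac\Delta\eta\Big),\qquad \eta=\frac{\kappa\tau\bar\sigma^2}{\mu T}.$$

*The last term is read as $0$ when $\eta=0$.*

The proof is in Appendices A and B. For comparison, Theorem 2 of Even (2023) requires $T\ge2\tau_{\rm mix}\ln\tau_{\rm mix}$ and states the two bounds

$$\mathbb E\|\nabla f(\hat x_T)\|^2=\tilde{\mathcal O}\bigg(\frac{L\Delta\tau_{\rm mix}}T+\frac{\sqrt{L\Delta\bar\sigma^2\tau_{\rm mix}}+\bar\sigma^2}{\sqrt T}\bigg), \tag{4}$$

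$$F_T\le e^{-\frac{cT}{\kappa\tau_{\rm mix}\ln T}}\Delta+\tilde{\mathcal O}\Big(\frac{\tau_{\rm mix}\bar\sigma^2}{\mu T}\Big). \tag{5}$$

Since $\tau\le\tau_{\rm mix}$, part 1 gives (4) with no logarithm and without the term $\bar\sigma^2/\sqrt T$. Part 2 gives the first term of (5) without the $\ln T$, and the second term multiplied by $\kappa$.

### 4.2. The condition number in the PL rate

The factor $\kappa$ also arises in the original proof. Appendix C.2 of Even (2023) derives a noise term of order $\gamma L\tau_{\rm mix}\bar\sigma^2/\mu$ and takes $\gamma$ of order $1/(\mu T)$, both up to logarithms. This yields $\kappa\tau_{\rm mix}\bar\sigma^2/(\mu T)$.

If the $\tilde{\mathcal O}$ in (5) may depend on $\kappa$, then Theorem 1 implies (5) as printed. If it hides only numerical constants and logarithms, then (5) is false, by the following example.

**Proposition 1.** *There is an irreducible aperiodic chain on three states with the following property. For all $\mu>0$ and $T\ge1$ with $96\mu^2T\le1$, there are functions $(f_v)$ on $\mathbb R^2$ and a point $x_0$ such that:*

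- *Assumptions 1 and 2 hold with $L=4$ and $\sigma_v=2$, and $f$ is $\mu$-strongly convex, hence $\mu$-PL;*
- *$F_0=1/(144\mu^3T^2)$, and $F_T\ge F_0/128$ for every stepsize $\gamma>0$.*

The proof is in Appendix C. To apply it, fix $\alpha\in[0,1)$ and set $\varepsilon=(1-\alpha)/3$. Take $T=\lceil\mu^{-1-\varepsilon}\rceil$ and $\Delta=F_0+1$, and let $\mu\to0$.

The chain is fixed, so the first term of (5) tends to zero. The second term, even after multiplication by $\kappa^\alpha$, is $\tilde{\mathcal O}(\kappa^{1-4\varepsilon})$. Yet $F_T=\Omega(\kappa^{1-2\varepsilon})$ for every stepsize. Hence the factor $\kappa$ in $\eta$ cannot be replaced by $\kappa^\alpha$.

## 5. Discussion of our results

### 5.1. Comparison with earlier proofs

The argument rests on one inequality (Lemma 2), valid from any time $t\ge0$ and for any $k\le1/(2\gamma L)$:

$$F_{t+k}\le F_t-\frac{\gamma k}4G_t+56\gamma\tau\big(\bar\sigma^2+\delta_t\sigma_{\max}^2\big).$$

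Its right-hand side involves the iterates at the single time $t$. It therefore telescopes in the non-convex case and contracts in the PL case.

**Delay proofs.** The original proof splits the descent term in three and bounds a residual bias, with a mixing accuracy that must be tuned. Its recursion couples all gradients within one delay. Separate estimates are then needed for the first and last iterations, and the PL case needs a weighted summation of the coupled terms. None of these steps occurs here.

**Poisson-equation proofs.** These construct an auxiliary function, bound its size and its Lipschitz constant, and control the correction terms that it creates. We need no such function.

**Earlier window proofs.** Theorem 5.1 of Koloskova et al. (2024), combined with Lemma 1 of Beznosikov et al. (2023), gives a non-convex rate for finite sums. That combination has $\sigma_{\max}$ in place of $\bar\sigma$ and gives no PL rate. The latter lemma is itself proved through a pseudo-spectral gap inequality and a maximal coupling.

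Two choices let us obtain the full theorem briefly. First, we work with unconditional second moments. Only the marginal laws of the chain then enter the noise level, which gives $\bar\sigma$ with no burn-in. Second, we sum over overlapping windows, which controls every iterate without a separate estimate for gradients inside a window.

### 5.2. Conclusion

Over a window of length $1/(2\gamma L)$, MC-SGD behaves like one inexact gradient step. The mixing time enters only through the mean square of the error of that step. This is enough to recover and sharpen both rates.

## Appendix A. Preliminary results

Each $x_t$ is a bounded random variable because $\sigma_{\max}<\infty$, so all expectations below are finite. Fix $t\ge0$ and define

$$\xi_i=\nabla f_{v_{t+i}}(x_t)-\nabla f(x_t)\quad(i\ge0),\qquad s_t^2=\bar\sigma^2+\delta_t\sigma_{\max}^2 .$$

The law of $v_{t+i}$ is within $\delta_t$ of $\pi$ in total variation, and $0\le\sigma_v^2\le\sigma_{\max}^2$. Thus $\mathbb E\|\xi_i\|^2\le\mathbb E\sigma_{v_{t+i}}^2\le s_t^2$.

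### A.1. The noise in a window

**Lemma 1.** *For all $k\ge0$, $\ \mathbb E\big\|\sum_{i<k}\xi_i\big\|^2\le14k\tau s_t^2$.*

*Proof.* Let $i\le j$. The variables $x_t$ and $\xi_i$ are measurable with respect to $\mathcal F=\sigma(v_0,\dots,v_{t+i})$. Given $\mathcal F$, the state $v_{t+j}$ has law $\nu=P^{j-i}(v_{t+i},\cdot)$. Since $w\mapsto\nabla f_w(x_t)-\nabla f(x_t)$ has mean zero under $\pi$,

$$\big\|\mathbb E[\xi_j\mid\mathcal F]\big\|^2\le\Big(\int\sigma_w\,|\nu-\pi|(dw)\Big)^2\le2\delta_{j-i}\int\sigma_w^2\,(\nu+\pi)(dw).$$

The second step is Cauchy–Schwarz: the measure $|\nu-\pi|$ has mass at most $2\delta_{j-i}$ and is at most $\nu+\pi$.

The right-hand side has expectation $2\delta_{j-i}(\mathbb E\sigma^2_{v_{t+j}}+\bar\sigma^2)\le4\delta_{j-i}s_t^2$. By Cauchy–Schwarz again,

$$\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\big\langle\xi_i,\mathbb E[\xi_j\mid\mathcal F]\big\rangle\le2\sqrt{\delta_{j-i}}\;s_t^2 .$$

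Expanding the square and using (3) gives $\mathbb E\|\sum_{i<k}\xi_i\|^2\le4ks_t^2\sum_{\ell\ge0}\sqrt{\delta_\ell}\le14k\tau s_t^2$. ∎

### A.2. Descent over a window

**Lemma 2.** *For every integer $k$ with $0\le k\le1/(2\gamma L)$,*

$$F_{t+k}\le F_t-\frac{\gamma k}4G_t+56\gamma\tau s_t^2 .$$

*Proof.* We may assume $k\ge1$. Let $g=\nabla f(x_t)$, $h=\gamma k$ and $V=14\tau s_t^2$. Define the errors $r_j$ by

$$x_{t+j}=x_t-\gamma jg+r_j,$$

and let $R=\max_{0\le j\le k}(\mathbb E\|r_j\|^2)^{1/2}$. By (2),

$$r_j=-\gamma\sum_{i<j}\xi_i-\gamma\sum_{i<j}\big(\nabla f_{v_{t+i}}(x_{t+i})-\nabla f_{v_{t+i}}(x_t)\big).$$

The $i$-th term of the second sum has norm at most $L(\|r_i\|+\gamma i\|g\|)$. Minkowski's inequality and Lemma 1 therefore give

$$R\le\gamma\sqrt{kV}+hL\Big(R+\frac h2\sqrt{G_t}\Big).$$

As $hL\le1/2$, we get $R\le2\gamma\sqrt{kV}+\frac h2\sqrt{G_t}$, and so $R^2\le8\gamma hV+\frac{h^2}2G_t$.

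Since $f$ is $L$-smooth and $L\le1/h$,

$$f(x_{t+k})-f(x_t)\le\langle g,r_k-hg\rangle+\frac{\|r_k-hg\|^2}{2h}=-\frac h2\|g\|^2+\frac{\|r_k\|^2}{2h}.$$

Taking expectations, $F_{t+k}-F_t\le-\frac h2G_t+\frac{R^2}{2h}\le-\frac h4G_t+4\gamma V$. ∎

## Appendix B. Markov chain SGD: proof of Theorem 1

Take $\gamma=1/(2Lm)$, for an integer $m\ge112\tau$ chosen below, and set

$$a_t=\frac{\delta_t\sigma_{\max}^2}L,\qquad b=\frac{28\tau\bar\sigma^2}{Lm}.$$

Then $F_0+a_0\le\Delta$ and $b\le a_0/4$. Since $56\gamma\tau\le1/(4L)$, Lemma 2 gives

$$F_{t+k}\le F_t-\frac{k}{8Lm}G_t+\frac{a_t}4+b\qquad(t\ge0,\ 0\le k\le m). \tag{6}$$

### B.1. Smooth non-convex case

At $t=0$, (6) shows that $F_k\le F_0+a_0/2$ for all $k\le m$. Now take $k=m$ in (6) and sum over all $t<T$. We have $\sum_{t<T}(F_t-F_{t+m})=\sum_{k<m}(F_k-F_{T+k})$ and $\sum_ta_t\le2\tau a_0$, so

$$\frac1{8L}\sum_{t<T}G_t\le\sum_{k<m}F_k+\frac{\tau a_0}2+Tb\le m\Delta+Tb .$$

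That is,

$$\mathbb E\|\nabla f(\hat x_T)\|^2\le\frac{8Lm\Delta}T+\frac{224\tau\bar\sigma^2}m .$$

Choose $m=112\tau+\lfloor m_\star\rfloor$, where $m_\star=\sqrt{28\tau\bar\sigma^2T/(L\Delta)}$. Part 1 follows from $m_\star\le m\le112\tau+m_\star$ and $16\sqrt{28}\le85$. ∎

### B.2. Under a $\mu$-PL inequality

Smoothness gives $\|\nabla f(x)\|^2\le2L(f(x)-f(x^\star))$. Hence $\kappa\ge1$, unless $f$ is constant and there is nothing to prove.

Let $\lambda=1/(4\kappa m)$ and $W_t=F_t+a_t$. Inserting $G_t\ge2\mu F_t$ in (6) and using $1-\lambda k\ge3/4$, we obtain

$$F_{t+k}+\frac{a_t}2\le(1-\lambda k)W_t+b\qquad(0\le k\le m). \tag{7}$$

Since $a_{t+m}\le a_t/2$, the case $k=m$ gives $W_{t+m}\le(1-\frac1{4\kappa})W_t+b$. Therefore $W_{qm}\le e^{-\lambda qm}\Delta+4\kappa b$ for all $q\ge0$.

Write $T=qm+k$ with $0\le k<m$, and apply (7) at $t=qm$:

$$F_T\le e^{-\lambda T}\Delta+5\kappa b=e^{-\frac T{4\kappa m}}\Delta+\frac{140\tau\bar\sigma^2}{\mu m}. \tag{8}$$

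If $\bar\sigma=0$, take $m=112\tau$. Otherwise let $\Lambda=\ln(e+\Delta/\eta)$ and $m=\max\{112\tau,\lfloor T/(4\kappa\Lambda)\rfloor\}$.

Then $m\ge T/(8\kappa\Lambda)$, so the last term of (8) is at most $1120\eta\Lambda$. The first term equals $e^{-T/(448\kappa\tau)}\Delta$ if $m=112\tau$, and is at most $e^{-\Lambda}\Delta\le\eta\le\eta\Lambda$ otherwise. This proves part 2. ∎

## Appendix C. Lower bound: proof of Proposition 1

This appendix is not used in the proof of Theorem 1. Opposite components, and separate coordinates for different stepsize ranges, are familiar devices in lower bounds for incremental methods; see for instance Kim et al. (2025).

**The instance.** The chain starts at state $1$ and has transitions $P_{12}=P_{31}=1$ and $P_{21}=P_{23}=1/2$. It has cycles of lengths 2 and 3, and $\pi=(2/5,2/5,1/5)$.

Let $p=1/(12\mu^2T)$. The hypothesis gives $p\ge8$ and $\mu<1$. Let $\Psi$ be a primitive of the non-increasing, 1-Lipschitz function

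$$\psi(u)=\min\{2,\max\{1,1+p-u\}\}.$$

For $x=(u,y)$, set

$$f(x)=\frac\mu2u^2+2y^2,\qquad f_1=f+\Psi(u),\qquad f_2=f-\Psi(u),\qquad f_3=f .$$

These functions average to $f$ under $\pi$, and the assumptions hold with $L=4$ and $\sigma_v=2$. Start from $x_0=(p,\sqrt\mu\,p/2)$, so that $F_0=\mu p^2=1/(144\mu^3T^2)$.

**Stepsizes $\gamma\ge1/2$.** Here $|y_T|=|1-4\gamma|^T|y_0|\ge|y_0|$, so $f(x_T)\ge F_0/2$.

**Stepsizes $\gamma<1/2$.** Let $\rho=1-\gamma\mu\in[1/2,1]$. The three states act on the first coordinate through the maps

$$A(u)=\rho u-\gamma\psi(u),\qquad B(u)=\rho u+\gamma\psi(u),\qquad u\mapsto\rho u .$$

All three are non-decreasing, because $\rho\ge\gamma$. Let $H=B\circ A$. Between consecutive visits to state 1, the coordinate $u$ becomes either $H(u)$, in two steps, or $\rho H(u)$, in three.

For $u\ge0$ we have $A(u)\le u-\gamma$, and hence

$$H(u)\ge\rho^2u+\gamma\big(\psi(u-\gamma)-\psi(u)\big)\ge\rho^2u . \tag{9}$$

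We claim that $u_t\ge p/2$ whenever $t\le T$ and $v_t=1$.

- If $\gamma\le1/(2\mu T)$, induction on the visits using (9) gives $u_t\ge\rho^tp\ge(1-\gamma\mu T)p\ge p/2$.
- If $\gamma>1/(2\mu T)=6\mu p$, the first inequality in (9) gives $H(p)\ge\rho^2p+\gamma^2$. Thus $H(p)\ge\rho H(p)\ge p-3\gamma\mu p+\gamma^2/2\ge p$. By monotonicity, both $H$ and $\rho H$ map $[p,\infty)$ into itself, so $u_t\ge p$.

Finally, let $t\le T$ be the last visit to state 1. Then $u_T$ is one of $u_t$, $A(u_t)$ and $H(u_t)$. We have $A(u_t)\ge p/4-1\ge p/8$ and $H(u_t)\ge\rho^2u_t\ge p/8$. On every trajectory, therefore, $f(x_T)\ge\frac\mu2(p/8)^2=F_0/128$. ∎
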